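# How Weak Can a Weak Occam Algorithm Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weak Occam algorithm describes the labels of any $m$ examples with slightly fewer than $m$ bits. We ask how many examples are needed before a constant fraction of the bits can be saved. Running time is disregarded throughout.

When description length is measured by a prior on hypotheses, saving $\alpha$ bits on $m$ examples implies saving half of the bits on $O(m^2/\alpha)$ examples. Our main result is an explicit concept class of VC dimension at most four showing that this is optimal, provided that $m$ and $m/\alpha$ exceed absolute constants. It follows that no function of the fractional clique dimension bounds the representation dimension.

For a fixed hypothesis class, as in the definition of Helmbold and Warmuth, we show that $O(m^2)$ examples always suffice and that $\Omega(m^{3/2}/\sqrt{\log m})$ can be necessary. A lemma used for the upper bound also refutes their conjecture on hypothesis classes of size $2^m-c$.

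## 1 Introduction

Consider the problem of learning an initial segment of $\{1,\ldots,n\}$. A sample of $m$ examples carries $m$ labels, but about $\lg n$ bits suffice to name a hypothesis consistent with all of them. Once $m$ passes $\lg n$ the learner is compressing its sample, and at twice that sample size it saves half of the bits. This paper asks whether the first saved bit is always followed so quickly by substantial compression.

Blumer et al. [BEHW87] showed that substantial compression implies strong learning. Helmbold and Warmuth [HW92] showed that very slight compression implies weak learning. Their *weak Occam algorithms* output, for every sample of size $m$, a consistent hypothesis from a fixed class of size $2^{m-\alpha}$. The saving $\alpha$ may be as small as an inverse polynomial in $m$.

Such an algorithm has an edge of order $\alpha/m$. Boosting [Sch90, Fre95] therefore describes any sample of size $M$ with $O(m^3\alpha^{-2}\log M)$ bits. There is reason to hope for much less. The concept class has VC dimension below $m$, so by Sauer's Lemma [Sau72] only $O(m\log(M/m))$ bits are needed when the hypothesis class may depend on the instances. Lower bounds for boosting, such as that of Larsen and Ritzert [LR22], do not decide the matter, since they rely on target classes of large VC dimension.

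We also consider *weak Occam priors*. These are distributions on hypotheses under which every sample of size $m$ has volume at least $2^{\alpha-m}$. The uniform distribution on the class of a weak Occam algorithm is one example. By Theorem 9.3 of [HW92], any such prior gives the Gibbs algorithm an edge over random guessing.

The closest earlier work, by Alon, Moran, Schefler and Yehudayoff [AMSY24], concerns these priors. They call the largest sample size at which no prior saves anything the *fractional clique dimension*. They use boosting to show that if it is finite then $O(\log M)$ bits suffice, with a constant that depends on the amount saved. Thus it is finite exactly when the *representation dimension* of Beimel, Nissim and Stemmer [BNS19] is finite. The latter determines the sample complexity of learning with pure differential privacy. The quantitative relationship between the two dimensions was left open.

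We show that a prior saving $\alpha$ bits on $m$ examples leads to descriptions of length $O(B\log(M/B))$, where $B=m^2/\alpha$ and $M\ge 2B$. We then construct, for every large power of two $N$, a class of VC dimension at most four whose best prior saves
$$\Theta\bigl(\min\{M,\ M^2/N\}\bigr)$$
bits on $M$ examples, for every $M\ge10^5$. For this class, saving something takes a constant number of examples, saving one bit takes $\Theta(\sqrt N)$, and saving one percent takes $\Theta(N)$. Hence the value of $B$ cannot be improved, and there is no Sauer's Lemma for the fractional clique dimension. Taking several copies of the class gives a polynomial gap for fixed hypothesis classes as well.

Section 2 gives our notation and Section 3 proves the upper bound. Section 4 defines the concept class. Section 5 constructs a prior for it, and Section 6 shows that no prior does much better. Section 7 combines these results, and Section 8 lists what remains open.

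## 2 Notation

We write lg and ln for the binary and natural logarithms. All constants in asymptotic notation are absolute. The domain $X$ is finite, and concepts and hypotheses are functions from $X$ to $\{0,1\}$. A *sample of* $\mathcal F$ is a sequence of instances, possibly with repetitions, labeled by some $f\in\mathcal F$. For a target $f$ and a distribution $\mathcal D$ on $X$, the *correlation* of a hypothesis is $\rho(h)=1-2\,\mathrm{Err}_{\mathcal D}(f,h)$.

A *prior* $\mathcal P$ is any distribution on hypotheses. The *volume* $V^{\mathcal P}(S)$ is the probability that a hypothesis drawn from $\mathcal P$ is consistent with $S$.

**Definition 2.1 (Occam Lengths):** *$L_{\mathcal F}(m)$ is the least value of $\lg|\mathcal H|$ over classes $\mathcal H$ containing a consistent hypothesis for every sample of $\mathcal F$ of size $m$. Similarly,*
$$L^*_{\mathcal F}(m)=\min_{\mathcal P}\max_S\ \bigl(-\lg V^{\mathcal P}(S)\bigr),$$
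*where $S$ ranges over the same samples.*

Both lengths are nondecreasing in $m$. A weak Occam algorithm witnesses $L_{\mathcal F}(m)\le m-\alpha$, and a weak Occam prior witnesses $L^*_{\mathcal F}(m)\le m-\alpha$. The fractional clique dimension is the largest $m$ with $L^*_{\mathcal F}(m)=m$.

The representation dimension $\mathrm{RepDim}(\mathcal F)$ is the least $r$ for which some random hypothesis class of size at most $e^r$ has the following property. For each $f\in\mathcal F$ and each $\mathcal D$, with probability at least $3/4$ the class contains a hypothesis of error at most $1/4$.

We use two standard facts.

**Fact 2.2:** $L^*_{\mathcal F}(m)\le L_{\mathcal F}(m)\le L^*_{\mathcal F}(m)+\lg\bigl(m\ln(2|X|)+1\bigr)$.

The first inequality uses the uniform prior. For the second, draw the hypothesis class from the best prior and apply a union bound over the at most $(2|X|)^m$ samples.

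**Fact 2.3:** *For any real function $\phi$ on hypotheses, $\ln\mathbf E_{\mathcal P}[e^{\phi}]=\max_{\mathcal Q}\bigl(\mathbf E_{\mathcal Q}[\phi]-\mathrm{KL}(\mathcal Q\|\mathcal P)\bigr)$, where* KL *denotes relative entropy.*

## 3 Strengthening a Weak Occam Algorithm

We first show that for a fixed hypothesis class it does not matter how small the saving is. As in Schönheim's bound for coverings [Sch64], we count the hypotheses that survive all but the last example.

**Lemma 3.1:** *Let $m\ge30$ and $|\mathcal H|\le2^m$. For any $f$ and $\mathcal D$, with probability at least $1/20$ every $h\in\mathcal H$ consistent with $m$ random examples has $\rho(h)>1/(10m)$.*

**Proof:** Call $h$ *poor* if $\rho(h)\le1/(10m)$. The expected number of poor hypotheses surviving $m-1$ examples is at most $2e^{1/10}$. Hence three or more survive with probability at most $0.7368$.

Next consider pairs of hypotheses that are simultaneously correct on a set of measure at most $1/5$. Some such pair survives with probability at most $\binom{2^m}{2}5^{1-m}\le0.0031$.

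With probability at least $0.26$ neither event occurs. In that case the instances on which some poor survivor is correct have measure at most $1+\frac1{10m}-\frac15<0.804$. The last example then eliminates every poor survivor with probability at least $0.196$, and $0.26\cdot0.196>1/20$. □

Section 12 of [HW92] conjectures that some Occam-style algorithm using $2^m-c$ hypotheses, for a constant $c>0$, fails to be a weak learner. Lemma 3.1 refutes this, since the cases $m<30$ are covered by Theorem 4.2 of that paper.

The next proof uses the familiar minimax form of boosting. It gains by charging each vote its relative entropy instead of $m$ bits.

**Theorem 3.2:**

1. *If $L^*_{\mathcal F}(m)\le m-\alpha$ with $\alpha>0$, and $B=m^2/\alpha$, then $L^*_{\mathcal F}(M)=O(B\log(M/B))$ for all $M\ge2B$. Also $\mathrm{RepDim}(\mathcal F)=O(B)$.*
2. *If $m\ge30$ and $L_{\mathcal F}(m)\le m$, then $L_{\mathcal F}(M)=O(m^2\log(M/m^2))$ for all $M\ge2m^2$.*

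**Proof:** In both parts there is a prior $\mathcal P$ such that
$$\mathbf E_{\mathcal P}\bigl[e^{\lambda\rho(h)}\bigr]\ge2^\alpha\quad\text{for all } f\in\mathcal F\text{ and all }\mathcal D.\tag{3.1}$$
In part 1 take $\lambda=m$. The expected volume of a random sample is $2^{-m}\mathbf E_{\mathcal P}[(1+\rho)^m]$, which gives (3.1).

In part 2 take $\lambda=41m$, $\alpha=1$ and $B=m^2$, and let $\mathcal P$ be uniform on the class $\mathcal H$. A consistent hypothesis always exists, so by Lemma 3.1 the sum of $2^{-m}e^{m\rho(h)}$ over those $h$ with $\rho(h)>1/(10m)$ is at least $1/20$. The left side of (3.1) is therefore at least $e^4/20>2$.

Fix $f$. The expression $\lambda\mathbf E_{\mathcal Q}[\rho]-\mathrm{KL}(\mathcal Q\|\mathcal P)$ is concave in $\mathcal Q$ and linear in $\mathcal D$. By Fact 2.3 and the minimax theorem, some $\mathcal Q$ satisfies $\lambda\gamma-\kappa\ge\alpha\ln2$, where
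$$\gamma=\min_{x\in X}\bigl(2\,\mathbf{Pr}_{\mathcal Q}[h(x)=f(x)]-1\bigr),\qquad\kappa=\mathrm{KL}(\mathcal Q\|\mathcal P).$$
In particular $\gamma\ge\alpha\ln2/\lambda$ and $\kappa\le\lambda\gamma$.

For $0<\eta\le1/2$ let $T=\lceil2\ln(1/\eta)/\gamma^2\rceil$. This is at most $T_0=\lceil5(\lambda/\alpha)^2\ln(1/\eta)\rceil$. Let $\mathcal Q_\eta$ be the distribution of the majority vote of $T$ independent draws from $\mathcal Q$. By Hoeffding's inequality this vote errs on each instance with probability at most $\eta$.

Let $\mathcal P_\eta$ be the distribution of a majority vote of draws from $\mathcal P$, where the number of draws is uniform in $\{1,\ldots,T_0\}$. This prior does not depend on $f$, and
$$\mathrm{KL}(\mathcal Q_\eta\|\mathcal P_\eta)\le\ln T_0+T\kappa\le\ln T_0+\frac{4\lambda}{\gamma}\ln\frac1\eta=O\Bigl(B\log\frac1\eta\Bigr).\tag{3.2}$$

Now draw a hypothesis from $\mathcal P_\eta$ and flip each of its values independently with probability $\eta$. If the drawn hypothesis makes $w$ mistakes on a sample of size $M$, the result is consistent with probability at least $\eta^w(1-\eta)^M$. By Fact 2.3, the volume $V$ of the sample satisfies
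$$-\ln V\le\mathrm{KL}(\mathcal Q_\eta\|\mathcal P_\eta)+M\eta\ln(1/\eta)+2M\eta .$$
Setting $\eta=B/M$ proves the bound on $L^*_{\mathcal F}(M)$.

For the representation dimension take $\eta=1/8$. The hypotheses of error at most $1/4$ have probability at least $1/2$ under $\mathcal Q_\eta$. By (3.2) they have probability $2^{-O(B)}$ under $\mathcal P_\eta$, so $2^{O(B)}$ draws from $\mathcal P_\eta$ suffice.

Finally, in part 2 we may identify instances that no member of $\mathcal H$ distinguishes, since no concept distinguishes them either. Then $|X|\le2^{2^m}$, and Fact 2.2 adds only $m+\lg M+O(1)$ bits. □

## 4 A Concept Class Built from Plane Curves

Our concepts are polynomials in two variables. An instance asserts what the polynomial is on a certain curve, and is positive when the assertion is true. The plane is divided into cells, and any two curves share about a $1/N$ fraction of their cells. A prior can save a bit whenever it examines two true assertions at a common cell.

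Two properties are needed. A false assertion must be false at almost every cell of its curve. At the same time, the cells must behave like independent random variables.

The point-line class used by Aaronson [Aar05] and by Feldman and Xiao [FX15] also has constant VC dimension and large representation dimension. It lacks these shared cells. Grouping points into orbits is the folding idea of Guruswami and Rudra [GR08].

Let $N\ge10^5$ be a power of two, and set
$$k=N^4,\quad\ell=N^5-1,\quad q=N^{20N},\quad s=\frac{q-1}{\ell},\quad d=s-1,\quad D=kd .$$
Note that $s$ is odd and that $3D/q\le4/N$. Let $\mathbb F$ be the field with $q$ elements. The map $\chi(x)=x^s$ sends $\mathbb F^*$ onto its subgroup $\Lambda$ of order $\ell$. Fix an additive subgroup $\Gamma\subset\mathbb F$ of size $k$, and call its cosets *types*.

Let $R=\mathbb F[x,y]=\mathbb F[x,z]$, where $z=y-x^s$. Give the monomial $z^ix^j$ weight $id+j$, and let $R_w$ be the span of the monomials of weight at most $w$. For $a\in\mathbb F$ and a type $A$, define the *branch* $\beta_a$ and the *curve* $C_A$ by
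$$\beta_a=y-(x+a)^s,\qquad C_A=\prod_{a\in A}\beta_a .$$
The part of $\beta_a$ of highest weight is $z-ax^d$, so $C_A$ has weight $D$. Put $U=R_{3D}$. Then $G_A=C_AR_{2D}$ is the set of multiples of $C_A$ in $U$.

**Definition 4.1 (The Class $\mathcal F_{N,b}$):** *An instance is a triple $(i,A,w)$, where $1\le i\le b$, $A$ is a type, and $w$ is a coset of $G_A$ in $U$. We call $i$ its copy. Each $\mathbf u\in U^b$ defines the concept that labels $(i,A,w)$ with 1 exactly when $u_i\in w$.*

Within one copy, the positive instances of a concept have distinct types. Four of them determine $u_i$, since the product of four curves has weight above $3D$. Thus $\mathcal F_{N,b}$ has VC dimension at most $4b$.

A *cell* is a set of points $(x+\Gamma)\times\{y\}$ with $x\in\mathbb F$ and $y\in\Lambda$. It *lies on* $A$ if $y\in\chi(x+A)$. In that case $C_A$ vanishes at every point of the cell, so each coset of $G_A$ has a well-defined restriction to the cell. Otherwise $C_A$ vanishes at none of its points.

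**Lemma 4.2:** *Let $j\le N$, let $a_1,\ldots,a_j\in\mathbb F$ be distinct, and let $y_1,\ldots,y_j\in\Lambda$. For uniformly random $x\in\mathbb F$,*
$$0.99\,\ell^{-j}\le\mathbf{Pr}[\chi(x+a_i)=y_i\text{ for all }i]\le1.01\,\ell^{-j}.$$
*For a uniformly random type $A$, any $j\le N$ given cells all lie on $A$ with probability at most $2N^{-j}$. A given point of $\mathbb F\times\Lambda$ is on $N$ or more branches of $C_A$ with probability at most $2N^{-N}$.*

**Proof:** Let $\psi$ be a multiplicative character of order $\ell$. Weil's theorem [LN97, Theorem 5.41] states that $|\sum_x\psi(g(x))|\le(j-1)\sqrt q$ for any monic $g$ which has at most $j$ distinct roots and is not an $\ell$th power.

Except at the $j$ points $-a_i$, the indicator of our event is the average over $e\in\{0,\ldots,\ell-1\}^j$ of $c_e\,\psi\bigl(\prod_i(x+a_i)^{e_i}\bigr)$, where $|c_e|=1$ and $c_0=1$. The probability therefore differs from $\ell^{-j}$ by at most $2j/\sqrt q\le\ell^{-j}/100$.

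The cell $(x_i+\Gamma)\times\{y_i\}$ lies on $a+\Gamma$ when $\chi(a+x_i+\gamma_i)=y_i$ for some $\gamma_i\in\Gamma$. For distinct cells this can happen only with the $x_i+\gamma_i$ distinct. A union bound over the $\gamma_i$ gives $1.01(k/\ell)^j\le2N^{-j}$. The last claim follows in the same way, by a union bound over $N$ distinct elements of $\Gamma$. □

Let $\mathfrak m_p$ be the ideal of polynomials vanishing at the point $p$. The *jet* of $u$ on a cell $c$ is $J_c(u)=(u\bmod\mathfrak m_p^{N^2})_{p\in c}$.

**Lemma 4.3:** *Arbitrary jets on up to $N^2$ cells are realized by some member of $R_{2D}$. In particular, the jets of a uniformly random $u\in U$ are uniform and $N^2$-wise independent.*

**Proof:** The points involved have at most $N^2k$ first coordinates and at most $N^2$ second coordinates. Hermite interpolation on this grid uses degree less than $k^2$ in $x$ and less than $k$ in $y$. Since $y$ has weight $d+1$, the interpolating polynomial has weight at most $k^2+k(d+1)\le2D$. □

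## 5 A Weak Occam Prior for the Class

**Definition 5.1 (Prior $\mathcal P_1$):** *Choose $x\in\mathbb F$ uniformly. Form $Y\subseteq\Lambda$ by including each element independently with probability $\theta=1/(8k)$. A type $A$ is active if exactly one $a\in A$ has $\chi(x+a)\in Y$. It then selects the cell $(x+\Gamma)\times\{\chi(x+a)\}$.*

*Two instances of active types are in the same group if they have the same copy, select the same cell, and have the same restriction to that cell. Every other instance forms its own group. Each group receives a fair random bit. Each instance is labeled with its group's bit, flipped independently with probability $1/4$.*

**Lemma 5.2:** *Fix a target $\mathbf u$.*

1. *A given negative instance is grouped with some positive instance with probability at most $1/(2N)$.*
2. *A given positive instance is grouped with at least one of $t\le N/8$ other given positive instances of its copy with probability at least $t/(16N)$.*

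**Proof:** Let $(i,A,w)$ be negative, and let $v$ be the difference between $u_i$ and a member of $w$. Since $v\notin G_A$, there is an $a_0\in A$ such that $\beta_{a_0}$ does not divide $v$. Thus $v(x,(x+a_0)^s)$ is a nonzero polynomial of degree at most $3D$.

For each $a\in A$, the cell $(x+\Gamma)\times\{\chi(x+a)\}$ contains the point $(x',\chi(x'+a_0))$, where $x'=x+a-a_0$ is uniform. So $v$ vanishes on this cell with probability at most $4/N$. The instance can be grouped with a positive one only if $v$ vanishes on the selected cell. This has probability at most $k\theta\cdot4/N=1/(2N)$.

For part 2, let $A$ be the type of the instance and let $A_1,\ldots,A_t$ be the other types. For $a\in A$ and $a'\in A_j$, consider the event that:

- $\chi(x+a)=\chi(x+a')\in Y$,
- no other $a''\in A\cup A_j$ has $\chi(x+a'')\in Y$, and
- no other $a''\in A\cup A_1\cup\cdots\cup A_t$ has $\chi(x+a'')=\chi(x+a)$.

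By Lemma 4.2 its probability is at least
$$\frac\theta\ell\Bigl(0.99-1.01\cdot2k\theta-1.01\,\frac{(t+1)k}{\ell}\Bigr)\ge\frac{\theta}{2\ell}.$$
These $tk^2$ events are disjoint. On each of them two positive instances select the same cell, and both agree with $u_i$ there. The total probability is at least $tk/(16\ell)\ge t/(16N)$. □

**Theorem 5.3:** *For $\mathcal F=\mathcal F_{N,b}$ and all $M\ge10^5b$,*
$$L^*_{\mathcal F}(M)\le M-10^{-5}\min\{M,\ M^2/(bN)\}.$$

**Proof:** Put $\tau=\min\{M/b,N\}\ge10^5$, so that the claimed saving is $\alpha=10^{-5}M\tau/N$. Since $|X|\ge bN$ and $L^*_{\mathcal F}$ is constant from $|X|$ onward, we may assume $M\le|X|$. It then suffices to consider samples $S$ with $M$ distinct instances.

Fix the grouping. A group containing $p$ positive and $r$ negative examples of $S$ is labeled correctly with probability $2^{-p-r}$ times the factor
$$\tfrac12\Bigl[(\tfrac32)^p(\tfrac12)^r+(\tfrac12)^p(\tfrac32)^r\Bigr].$$
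This factor is at least 1 when $p=0$, and at least $2^{-r}$ when $p=1$. When $p\ge2$ it is at least $2^{-r}(5/4)^{p/2}\ge2^{p/7-r}$, by the power mean inequality.

Let $n_+$ count the positive examples grouped with another positive example. Let $n_-$ count the negative examples grouped with a positive one. Jensen's inequality gives
$$M+\lg V^{\mathcal P_1}(S)\ge\mathbf E[n_+]/7-\mathbf E[n_-].\tag{5.1}$$
By Lemma 5.2, $\mathbf E[n_-]\le M/(2N)\le\alpha$.

Let $\mathcal P_2$ label each instance 1 independently with probability $1/3$. We use the prior $\mathcal P=(1-\omega)\mathcal P_1+\omega\mathcal P_2$ with $\omega=\min\{\alpha,1\}/2$. Note that $1-\omega\ge2^{-\alpha}$.

Suppose that $S$ has at least $M/3$ positive examples. At least $M/6$ of them lie in copies containing $M/(6b)$ or more. For each of these, Lemma 5.2 applies with $t\ge\tau/12$. Hence $\mathbf E[n_+]/7\ge M\tau/(8064N)\ge3\alpha$, and (5.1) gives $V^{\mathcal P}(S)\ge2^{\alpha-M}$.

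Otherwise $V^{\mathcal P_2}(S)\ge(\frac13)^{M/3}(\frac23)^{2M/3}\ge2^{-0.92M}$. Together with (5.1) this gives
$$2^MV^{\mathcal P}(S)\ge2^{-2\alpha}+\omega2^{0.08M}.$$
If $\alpha\le1$, the right side is at least $1-2\alpha+3\alpha\ge2^\alpha$. If $\alpha>1$, it is at least $2^{0.08M-1}\ge2^\alpha$. □

## 6 A Lower Bound for Every Prior

We show that the correlation of a fixed hypothesis with a random target has Gaussian tails of width $O(1/\sqrt{bN})$. The plan follows the analysis of the short code by Barak et al. [BGH+15]; see also Dinur and Guruswami [DG15]. Fourier terms involving few cells are handled by limited independence, and all other terms are shown to be negligible.

A type $A$ *sees* an $\mathbb F$-linear functional $\xi$ on $U$ if $\xi$ vanishes on $G_A$. We call $\xi$ *local with support $S$* if $|S|\le N$ and $\xi=\sum_{c\in S}\xi_c\circ J_c$, where each $\xi_c$ is a nonzero linear functional. By Lemma 4.3 the support is unique.

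**Lemma 6.1:** *If $A$ sees a local functional, then every cell of its support lies on $A$. A functional that is not local is seen by at most a $3N^{-N}$ fraction of the types.*

**Proof:** Suppose that a cell $c$ of the support does not lie on $A$. Then multiplication by $C_A$ is invertible on jets at $c$. By Lemma 4.3, some member of $G_A$ has any desired jet at $c$ and zero jets on the rest of the support. Thus $A$ does not see the functional.

For the second claim we may assume that two types $A\ne A'$ see $\xi$, since $k/q\le N^{-N}$. Let $I$ be the ideal $(C_A,C_{A'})$. We first show that
$$I\cap U=G_A+G_{A'}\qquad\text{and}\qquad R=I+R_{2D}.\tag{6.1}$$
The parts of highest weight of the two curves are $\bar C=\prod_{a\in A}(z-ax^d)$ and $\bar C'=\prod_{a\in A'}(z-ax^d)$. They are coprime.

Write an element of $I\cap U$ as $gC_A+g'C_{A'}$. If $g$ or $g'$ has weight above $2D$, then the parts of highest weight cancel. Those of $g$ and $g'$ must then be $r\bar C'$ and $-r\bar C$ for some $r$. Replacing $(g,g')$ by $(g-rC_{A'},\,g'+rC_A)$ lowers their weight, and repeating this proves the first identity.

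Two coprime binary forms of degree $k$ generate all binary forms of degree at least $2k-1$. We apply this to $\bar C$ and $\bar C'$ as forms in $z$ and $x^d$. Every monomial of weight above $2D$ is therefore congruent modulo $I$ to a polynomial of lower weight. This proves the second identity.

By (6.1), $\xi$ extends to a functional on $R$ that vanishes on $I$. By the second identity, the extension vanishes on the whole ideal $(C_{A''})$ for every type $A''$ that sees $\xi$.

Two distinct branches meet where $(x+a)^s=(x+a')^s$. This equation has degree $d$. It also has $d$ distinct roots in $\mathbb F$, given by $x+a=\zeta(x+a')$ with $\zeta^s=1$ and $\zeta\ne1$. Hence branches meet transversally, and only at points of $\mathbb F\times\Lambda$.

It follows that $R/I$ is a product of local algebras at such points $p$. Let $e_p$ be the corresponding idempotents, and put $\xi_p(v)=\xi(e_pv)$. Then $\xi=\sum_p\xi_p$. Each $\xi_p$ vanishes on a power of $\mathfrak m_p$, and on $(C_{A''})$ whenever $A''$ sees $\xi$. In particular, if $\xi_p\ne0$ then every such curve passes through $p$.

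Since $\xi$ is not local, there are two cases. In the first, the points with $\xi_p\ne0$ occupy more than $N$ cells. Lemma 4.2 then gives the bound $2N^{-N}$.

In the second, some $\xi_p$ does not vanish on $\mathfrak m_p^{N^2}$. Suppose that two types seeing $\xi$ each had fewer than $N$ branches through $p$. Intersection multiplicity is additive over branches [Ful69, Section 3.3], so the local algebra of their intersection at $p$ would have dimension less than $N^2$. Then $\mathfrak m_p^{N^2}$ would be zero in this algebra. Since $\xi_p$ factors through the algebra, this is a contradiction.

Thus all but at most one of the types seeing $\xi$ have at least $N$ branches through $p$. Lemma 4.2 now gives the bound $2N^{-N}+k/q$. □

We write $\|Z\|_t=(\mathbf E|Z|^t)^{1/t}$. The next fact combines randomization by signs, which costs a factor $2^j$, with Bonami's inequality, which costs $(t-1)^{j/2}$ [OD14, Sections 9.5 and 10.4].

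**Fact 6.2:** *Consider finitely many independent random variables. For each set $S$ of $j$ of them, let $Z_S$ depend only on the variables in $S$ and have mean zero in each one separately. Then for $t\ge2$,*
$$\Bigl\|\sum_SZ_S\Bigr\|_t\le(4t)^{j/2}\,\Bigl\|\sum_SZ_S^2\Bigr\|_{t/2}^{1/2}.$$

**Lemma 6.3:** *For each type $A$ let $g_A:U\to[0,1]$ be constant on the cosets of $G_A$. Let $\Phi(u)=\mathbf E_A\bigl[g_A(u)-\mathbf E g_A\bigr]$. Then for uniformly random $u$ and all real $\lambda$,*
$$\mathbf E[e^{\lambda\Phi}]\le e^{800\lambda^2/N}.$$

**Proof:** Expand functions on $U$ in the characters $(-1)^{\mathrm{Tr}\,\xi(u)}$, where Tr is the trace to the field of two elements. The coefficient of $g_A$ at $\xi$ is zero unless $A$ sees $\xi$.

For a function $g$, let $g_S$ be the sum of its terms that are local with support $S$. Equivalently,
$$g_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbf E[g\mid J_{S'}],\tag{6.2}$$
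where $J_{S'}$ denotes the jets on the cells of $S'$.

Write $\Phi=\Phi_1+\cdots+\Phi_N+\Phi_\infty$. Here $\Phi_j=\sum_{|S|=j}\Phi_S$, and $\Phi_\infty$ collects the terms that are not local. Apply Cauchy–Schwarz over $A$ to each coefficient of $\Phi_\infty$. Lemma 6.1 and Parseval's identity then give
$$\|\Phi_\infty\|_2^2\le3N^{-N}.\tag{6.3}$$

Fix $1\le j\le N$, a set $T$ of at most $j$ cells, and a value of $J_T$. We claim that every $g:U\to[0,1]$ satisfies
$$\sum_{S\supseteq T,\ |S|=j}\mathbf E[g_S^2\mid J_T]\le4^{|T|}.\tag{6.4}$$
To see this, group the terms of (6.2) according to $T'=S'\cap T$. Work under the uniform distribution conditioned on $J_{T'}$. Up to sign, the group belonging to $T'$ is the orthogonal projection of $g$ onto the functions of $J_{S\setminus T}$ that have mean zero in each jet.

By Lemma 4.3 these spaces are mutually orthogonal as $S$ varies. The squared norms of the projections therefore sum to at most one. Conditioning on the rest of $J_T$ does not change these norms. The triangle inequality over the $2^{|T|}$ choices of $T'$ proves (6.4).

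By Lemma 6.1, $(g_A)_S=0$ unless all cells of $S$ lie on $A$. So for $S\supseteq T$, Cauchy–Schwarz and Lemma 4.2 give
$$\Phi_S^2\le2N^{-j}\,\mathbf E_A\bigl[\mathbf 1[\text{all cells of }T\text{ lie on }A]\,(g_A)_S^2\bigr].$$
Using (6.4) and Lemma 4.2 again,
$$\sum_{S\supseteq T,\ |S|=j}\mathbf E[\Phi_S^2\mid J_T]\le4N^{-j}(4/N)^{|T|}.\tag{6.5}$$

Let $t=2r\le N/100$ be a positive even integer. Each term in the expansion of $\Phi_j^t$ involves at most $N^2$ cells. By Lemma 4.3 we may therefore compute $\|\Phi_j\|_t$ as if all jets were independent.

We bound the moments of $\sum_S\Phi_S^2$ through its conditional expectations, in the spirit of Kim and Vu [KV00]. Expand the $r$th power and sum out the factors from last to first. At each step, condition on the jets of the at most $rj$ cells used by the earlier factors. Summing (6.5) over the subsets $T$ of these cells shows that the step contributes at most
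$$4N^{-j}(1+4/N)^{rj}\le4(2/N)^j .$$
Fact 6.2 now gives $\|\Phi_j\|_t\le2(8t/N)^{j/2}$. The sum of these bounds over $j$ is at most $8\sqrt{t/N}$.

Since $|\Phi|\le1$, we have $|\Phi|\le\sum_{j=1}^N|\Phi_j|+\min\{1,|\Phi_\infty|\}$. By (6.3) the last term has $t$-norm at most $(3N^{-N})^{1/t}\le\sqrt{t/N}$. Hence $\|\Phi\|_t\le10\sqrt{t/N}$. For $t>N/100$ this bound holds trivially.

Finally, $\Phi$ has mean zero. Symmetrization and the inequality $(2r)!\ge r^rr!$ give
$$\mathbf E[e^{\lambda\Phi}]\le\sum_{r\ge0}\frac{(2\lambda)^{2r}\,\mathbf E[\Phi^{2r}]}{(2r)!}\le\sum_{r\ge0}\frac{(800\lambda^2/N)^r}{r!}=e^{800\lambda^2/N}.\qquad\square$$

**Theorem 6.4:** *For $\mathcal F=\mathcal F_{N,b}$ and all $M$,*
$$L^*_{\mathcal F}(M)\ge M-\frac{5000\,M^2}{bN}\qquad\text{and}\qquad\mathrm{RepDim}(\mathcal F)\ge\frac{bN}{51200}-1 .$$

**Proof:** Choose $\mathbf u\in U^b$ uniformly. The distribution $\mathcal D_{\mathbf u}$ picks $i$ and $A$ uniformly. With probability $1/2$ it takes the coset containing $u_i$, and otherwise it takes a uniformly random different coset.

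Fix a hypothesis $h$. Let $\Phi^{(i)}$ be the function of Lemma 6.3 for $g_A(u)=h(i,A,u+G_A)$. The number $K=|U/G_A|\ge2$ does not depend on $A$. The mean of $g_A$ over the cosets not containing $u$ is $(K\,\mathbf Eg_A-g_A(u))/(K-1)$. The correlation of $h$ with the target is therefore
$$\rho(h)=\frac K{K-1}\cdot\frac1b\sum_{i=1}^b\Phi^{(i)}(u_i).$$
The summands are independent, so
$$\mathbf E_{\mathbf u}[e^{\lambda\rho(h)}]\le e^{3200\lambda^2/(bN)}.\tag{6.6}$$

The hypothesis $h$ is consistent with $M$ examples drawn from $\mathcal D_{\mathbf u}$ with probability
$$2^{-M}\,\mathbf E_{\mathbf u}[(1+\rho(h))^M]\le2^{-M}e^{3200M^2/(bN)}.$$
Averaging over any prior shows that some sample has at most this volume. This proves the first bound.

By (6.6) and Markov's inequality, $h$ has error at most $1/4$ with probability at most $e^{-bN/51200}$ over $\mathbf u$. A union bound over the hypothesis class proves the second bound. □

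## 7 The Cost of Strong Compression

Theorems 5.3 and 6.4 determine the best saving for $\mathcal F_{N,b}$ up to a constant factor, at every sample size from $10^5b$ onward. Our main result follows by choosing $N$.

**Theorem 7.1:** *For every $m\ge10^5$ and every $0<\alpha\le m/(2\cdot10^5)$ there is a concept class $\mathcal F$ of VC dimension at most four such that*
$$L^*_{\mathcal F}(m)\le m-\alpha,\qquad\text{but}\qquad L^*_{\mathcal F}(M)\ge0.99M\ \text{ for all }M\le10^{-11}m^2/\alpha .$$
*In this range, the quantity $B=m^2/\alpha$ in Theorem 3.2 is optimal up to a constant factor.*

**Proof:** Let $N$ be the largest power of two not exceeding $10^{-5}m^2/\alpha$, so that $N\ge m$. Take $\mathcal F=\mathcal F_{N,1}$. Theorem 5.3 gives the first inequality. Theorem 6.4 gives the second for all $M\le N/500000$. □

**Corollary 7.2:** *There are finite concept classes of VC dimension at most four and fractional clique dimension less than $10^5$ whose representation dimension is arbitrarily large.*

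**Proof:** For $\mathcal F=\mathcal F_{N,1}$, Theorem 5.3 shows that $L^*_{\mathcal F}(M)<M$ for all $M\ge10^5$. Theorem 6.4 shows that the representation dimension is $\Omega(N)$. □

To pass from a prior to a fixed hypothesis class we must pay the overhead in Fact 2.2. The extra copies provide enough savings to cover it.

**Theorem 7.3:** *There is a constant $c>0$ such that, for infinitely many $m$, some concept class $\mathcal F$ satisfies*
$$L_{\mathcal F}(m)\le m-1,\qquad\text{but}\qquad L_{\mathcal F}(M)\ge L^*_{\mathcal F}(M)\ge0.99M\ \text{ for all }M\le c\,m^{3/2}/\sqrt{\lg m}.$$

**Proof:** Take $\mathcal F=\mathcal F_{N,b}$ with $b=N^2\lg N$, and let $m=10^5b$. The prior of Theorem 5.3 saves $m/N=10^5N\lg N$ bits.

Since $\dim U\le q^2$, we have $|X|\le bq^{q^2+1}$. The overhead in Fact 2.2 is therefore at most $4\lg q=80N\lg N$. This proves the first inequality.

Theorem 6.4 gives the second for $M\le bN/500000$, and $bN=\Theta(m^{3/2}/\sqrt{\log m})$. □

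## 8 Conclusions and Directions for Further Research

The restricted data interpolators of [HW92] may choose their hypothesis class after seeing the instances. With this freedom, any saving on $m$ examples grows to a constant fraction of the labels within $O(m)$ examples. Our examples show that the freedom is essential. A prior that saves one bit on $m$ examples guarantees a constant fraction only at $\Theta(m^2)$ examples.

We have not determined the exponent for fixed hypothesis classes. Theorems 3.2 and 7.3 place it between $3/2$ and $2$. The loss comes from the size of our domain, for which $\log\log|X|$ is of order $N\log N$. A class with the same savings as $\mathcal F_{N,1}$ and with $\log\log|X|=N^{o(1)}$ would show that the exponent is two.

Computational efficiency is a second open question. The instances of our classes are very long, and the proof of Theorem 3.2 gives no efficient way to find its descriptions. Can a polynomial weak Occam algorithm that saves one bit be converted into a polynomial Occam algorithm using $O(m^2\log M)$ bits, or is the cubic cost of boosting unavoidable?
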